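# Finite reformulations of the delay Lyapunov equation: existence and minimal size

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a system with $n$ states and one delay, the delay Lyapunov equation can be turned into a linear system whose matrix comes from a constant-coefficient initial-value problem of dimension $2n^2$. We ask which systems with several delays admit such a reformulation, and how small it can be. We replace the undelayed matrix $A_0$ by $A_0-\alpha I$ and consider formulas that are rational in $\alpha$ and in the entries of $\exp M(\alpha)$, where $M$ is a rational matrix function. We prove that such formulas exist for all cost matrices, symmetric or not, if and only if the delays occurring in the characteristic function are commensurate. Otherwise, a certain sum of entries of delay Lyapunov matrices satisfies no algebraic differential equation in $\alpha$. In particular, the $\mathcal H_2$-norm of a scalar equation with incommensurate delays and nonzero coefficients is never an elementary function of $\alpha$. For delays $h,2h,\dots,mh$ and generic system matrices, the smallest $M$ that gives the squared $\mathcal H_2$-norm of a nonzero scalar transfer function has order exactly $2mn^2$.

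## 1. Introduction

Consider the time-delay system with one input and one output

$$
\dot x(t)=(A_0-\alpha I)x(t)+\sum_{k=1}^m A_kx(t-\tau_k)+B_0u(t),\qquad y(t)=C_0x(t),\tag{1}
$$

where $A_k\in\mathbb R^{n\times n}$ and $0=\tau_0<\tau_1<\dots<\tau_m$. The parameter $\alpha$ lets us study the dependence on the coefficients along a line. The system is exponentially stable when $\alpha$ is large. Let $K$ be its fundamental solution, extended by zero to negative times. The delay Lyapunov matrix with cost matrix $W\in\mathbb R^{n\times n}$ is

$$
U(t)=\int_0^\infty K(r)^TWK(r+t)\,dr .
$$

For symmetric $W$, it is the solution of the delay Lyapunov equation

$$
U'(t)=-\alpha U(t)+\sum_{k=0}^mU(t-\tau_k)A_k\quad(t>0),\qquad U(-t)=U(t)^T,\qquad U'(0^+)-U'(0^-)=-W .
$$

This matrix is the basis of Lyapunov functionals and stability tests [1, 9]. For $W=C_0^TC_0$, the number $B_0^TU(0)B_0$ is the squared $\mathcal H_2$-norm of (1) [8].

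For one delay the problem is finite-dimensional [10]. Jarlebring and Poloni [7] write it as a linear system $L_c(X)=-W$ for $X=U(\tau_1/2)$, where applying $L_c$ means solving a constant-coefficient initial-value problem of dimension $2n^2$. For delays $h,\dots,mh$ there is a reformulation of dimension $2mn^2$ [2, 5]. Closed formulas for single-delay cost functionals had been obtained earlier by residue calculus [15].

For incommensurate delays, the available methods are approximate. See [12, 14], and the work of Egorov and Aleksandrova on scalar equations reported in [1, Section 6.1]. The closest negative result we know is that $t\mapsto U(t)$ then generally fails to be smooth on a dense set [8], [12, Section 2.2]. This prevents one from splitting $U$ into analytic pieces. It does not exclude a formula for $U(0)$ obtained by other means.

The paper [7] ends by suggesting that its approach may extend to several delays, and by noting that the known extension to commensurate delays enlarges the problem. This leads to our question: *which systems have an analogue of $L_c$, and how small can its initial-value problem be?* In Section 2 we formalize such an analogue as a *shooting formula*, a rational expression in $\alpha$ and in the entries of the exponential of a rational matrix function of $\alpha$. We obtain two answers.

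* **Existence (Section 3).** Shooting formulas exist for all $W$, symmetric or not, exactly when the delays in the characteristic function are commensurate. Otherwise $\int_0^\infty(\operatorname{tr}K)^2$ satisfies no algebraic differential equation in $\alpha$. If the $\tau_k$ are incommensurate and $C_0B_0\ne0$, the same holds for the squared $\mathcal H_2$-norm of every scalar equation with nonzero $A_1,\dots,A_m$, and of almost every system of any dimension.
* **Minimal size (Section 4).** For delays $h,\dots,mh$, generic $A_k$ and a nonzero transfer function, a shooting formula for the squared $\mathcal H_2$-norm needs dimension $2mn^2$. In this sense the initial-value problem of [7] is optimal, and its growth with $m$ is unavoidable.

For the negative part of the first result, we extract from $U(0)$ a power series supported in a cone with an irrational edge. Hecke–Mahler series have this shape too, and are likewise studied through continued fractions [4]. Along convergents, a rescaling of our series concentrates on one ray, where it resembles $\sum Z^l/\sqrt l$. The latter series is known to satisfy no algebraic differential equation [13], and we finish with an argument that goes back to Hurwitz [6]. Section 5 illustrates the mechanism.

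We write $[z^\gamma]f$ for the coefficient of $z^\gamma$ in $f$, $\otimes$ for the Kronecker product, and $\|\cdot\|$ for the spectral norm. Functions of $\alpha$ are identified if they agree for all large real $\alpha$. The field of algebraic functions of $\alpha$, represented by their Puiseux expansions at $+\infty$, is denoted by $\mathbb F$. A function $f$ is *differentially algebraic* if $F(f,f',\dots,f^{(N)})=0$ for a nonzero complex polynomial $F$. Equivalently, $f$ and its derivatives generate a field of finite transcendence degree over $\mathbb C$. Such functions form a field, and letting $F$ depend polynomially on $\alpha$ gives the same class.

## 2. Finite reformulations

**Definition 1 (Shooting formula).** A function $f(\alpha)$ has a *shooting formula of size $N$* if there is a matrix $M\in\mathbb C(\alpha)^{N\times N}$ such that $f$ is a rational function of $\alpha$ and of the entries of $\exp M(\alpha)$.

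The constants in the formula may depend on the $A_k$ and $\tau_k$ in any way. Linear systems of any size may be solved, and several exponentials can be combined in a block diagonal $M$. For instance, solving $L_c(X)=-W$ by Cramer's rule and propagating $X$ to $t=0$ gives shooting formulas of size $2n^2$ for the entries of $U(0)$.

Let $z^\gamma$ be symbols with $z^\gamma z^{\gamma'}=z^{\gamma+\gamma'}$, and put

$$
A(z)=\sum_{k=0}^mA_kz^{\tau_k},\qquad
\chi(\lambda,z)=\det(\lambda I-A(z))=\lambda^n+\sum_{(i,\gamma)\in S}\chi_{i\gamma}\lambda^{n-i}z^\gamma ,\tag{2}
$$

where all $\chi_{i\gamma}\neq0$. The Laplace transform of $K$ is $(\lambda I-A(z))^{-1}$, evaluated at $\lambda=s+\alpha$ and $z^\gamma=e^{-s\gamma}$.

**Definition 2 (Effective delays).** The *effective delays* are the nonzero exponents $\gamma$ in (2). They are *commensurate* if they are all integer multiples of one positive number.

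**Lemma 3.** *If $f$ has a shooting formula with matrix $M$, then $f\in\mathbb F(e^{\xi_1},\dots,e^{\xi_N})$, where $\xi_1,\dots,\xi_N\in\mathbb F$ are the eigenvalues of $M$. In particular, $f$ is differentially algebraic.*

*Proof.* The first claim follows from the Jordan form of $M$ over $\mathbb F$. The field in question is closed under differentiation and has finite transcendence degree. ∎

We use the known reformulation in the following form, in which zero matrices $A_k$ are allowed.

**Theorem 4 ([2, 5]; see [1, Section 6.1]).** *Let $\tau_k=kh$, let $W$ be symmetric, and let (1) be exponentially stable. The vector $\zeta(\theta)\in\mathbb R^{2mn^2}$ that stacks the matrices $U(\theta+jh)$, $-m\le j<m$, satisfies*

$$
\zeta'=\mathcal A\zeta\ \text{ on }[0,h],\qquad (M_0+M_1e^{h\mathcal A})\,\zeta(0)=w .
$$

*Here $\mathcal A,M_0,M_1$ are affine in $\alpha$, the vector $w$ depends only on $W$, and $M_0+M_1e^{h\mathcal A}$ is nonsingular.*

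In this setting $U(0)$ therefore has a shooting formula of size $2mn^2$. By appending zero matrices to increase $m$, we also get one for $U(t)$ at any fixed $t$. Only the effective delays matter for this conclusion.

**Lemma 5.** *If the effective delays are commensurate, then the entries of $U(t)$ have shooting formulas for every $W\in\mathbb R^{n\times n}$ and every $t$.*

*Proof.* Let $\hat A(z)$ be the companion matrix of $\chi$ for which the last row of $(\lambda I-\hat A(z))^{-1}$ is $(1,\lambda,\dots,\lambda^{n-1})/\chi$. It defines a system of the form (1) with commensurate delays. Let $\hat K$ be its fundamental solution and $\hat U$ its delay Lyapunov matrix for the cost matrix $e_ne_n^T$.

The adjugate of $\lambda I-A(z)$ has degree less than $n$ in $\lambda$. Hence each entry of $K(r)$ is a finite linear combination of functions $\hat K_{ni}(r-\gamma)$, $\gamma\ge0$, with coefficients independent of $\alpha$. Each entry of $U(t)$ is then such a combination of entries of matrices $\hat U(t+\gamma-\gamma')$, and Theorem 4 applies to these. ∎

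Our negative results concern the functions

$$
J_E(\alpha)=\int_0^\infty\big(\operatorname{tr}EK(r)\big)^2dr\quad(E\in\mathbb R^{n\times n}),\qquad J=J_I .
$$

The squared $\mathcal H_2$-norm is $J_E$ with $E=B_0C_0$. The function $J$ is the sum over $i,k$ of the $(i,k)$ entry of $U(0)$ for $W=e_ie_k^T$. It is also the squared $\mathcal H_2$-norm of $n$ uncoupled copies of the system, with input and output vectors $\operatorname{vec}I$.

We need a series for $J_E$. Put $\kappa_\gamma(r)=[z^\gamma]\operatorname{tr}(Ee^{rA(z)})$. Inverting the Laplace transform $\sum_jA(z)^j/(s+\alpha)^{j+1}$ term by term gives

$$
\operatorname{tr}EK(r)=\sum_{\gamma\le r}e^{-\alpha(r-\gamma)}\kappa_\gamma(r-\gamma).
$$

With $\epsilon_0=1$ and $\epsilon_t=2$ for $t>0$, it follows that

$$
J_E=\sum_{\gamma\ge\gamma'}\epsilon_{\gamma-\gamma'}\,e^{-\alpha(\gamma-\gamma')}\int_0^\infty e^{-2\alpha r}\kappa_\gamma(r)\,\kappa_{\gamma'}(r+\gamma-\gamma')\,dr .\tag{3}
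$$

To justify convergence, fix $\beta>2\sum_k\|A_k\|$ and let $b_\gamma=\sum_j\beta^{-j}|[z^\gamma]\operatorname{tr}EA(z)^j|$. Since $r^j/j!\le\beta^{-j}e^{\beta r}$,

$$
|\kappa_\gamma^{(i)}(r)|\le b_\gamma\beta^ie^{\beta r}\quad(r\ge0),\qquad\sum_\gamma b_\gamma\le2n\|E\| .\tag{4}
$$

Thus (3) converges absolutely and defines a holomorphic function for $\operatorname{Re}\alpha>\beta$. It is also analytic in the entries of the $A_k$.

## 3. Existence

### 3.1. The leading part of $J$

In this subsection $E=I$, and the effective delays are assumed not to be commensurate. Their span $V$ over $\mathbb Q$ then has dimension at least two.

In $V\otimes_{\mathbb Q}\mathbb R$ the effective delays generate a polyhedral cone, which is pointed because they are positive numbers. Choose an effective delay $h_0$ on an extreme ray. The linear functionals that vanish at $h_0$ and are positive on the generators outside this ray form a nonempty open subset of the annihilator of $h_0$. Avoiding countably many hyperplanes, we find such a functional $\ell$ whose kernel in $V$ is exactly $\mathbb Qh_0$. We scale it so that

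$$
\max_{(i,\gamma)\in S}\ell(\gamma)/i=1 .
$$

Let $\sigma>0$ be the smallest quotient $\gamma/i$ among the pairs in $S$ with $\ell(\gamma)=i$. For these pairs, $\gamma-i\sigma$ is a nonnegative rational multiple of $h_0$. So is $\gamma$ for the pairs with $\ell(\gamma)=0$. A change of the time unit multiplies the delays, the $A_k$, $\alpha$ and $J$ by constants. We may therefore assume that all these multiples of $h_0$ are integers divisible by $n!$. Then $\ell(1)=0$ and $\ell(\sigma)=1$, so $\sigma$ is irrational.

Consider the polynomials

$$
\chi^0(\lambda,y)=\lambda^n+\sum_{\ell(\gamma)=0}\chi_{i\gamma}\lambda^{n-i}y^\gamma,\qquad
\chi^1(\mu,y)=\mu^n+\sum_{\ell(\gamma)=i}\chi_{i\gamma}\mu^{n-i}y^{\gamma-i\sigma}.
$$

They depend on $y$ only through $y^{n!}$. By Puiseux's theorem, the roots $\mu_1(y),\dots,\mu_n(y)$ of $\chi^1$ are holomorphic at $0$, and the roots $\lambda_1(y),\dots,\lambda_n(y)$ of $\chi^0$ are meromorphic at $\infty$. By construction, $\chi^1(\mu,0)\ne\mu^n$ and $\chi^0$ does depend on $y$. Hence there is an integer $\nu\ge1$ such that

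$$
\mu_*:=\max_a|\mu_a(0)|>0,\qquad\lambda_b(y)=\big(\eta_b+O(1/y)\big)y^\nu,\qquad\eta_*:=\max_b|\eta_b|>0 .
$$

Write $\operatorname{tr}A(z)^j=\sum_\gamma P_{j\gamma}z^\gamma$. By Newton's identities, this trace is a universal polynomial in the coefficients of $\chi$. It is homogeneous of degree $j$ if the coefficient of $\lambda^{n-i}$ is given degree $i$. Therefore $P_{j\gamma}\ne0$ implies $\gamma\in V$ and $0\le\ell(\gamma)\le j$, and

$$
\sum_{\ell(\gamma)=0}P_{j\gamma}y^\gamma=\sum_b\lambda_b(y)^j,\qquad
\sum_{\ell(\gamma)=j}P_{j\gamma}y^{\gamma-j\sigma}=\sum_a\mu_a(y)^j .\tag{5}
$$

Put $t_{jk}=j\sigma-k$. For integers $j\ge1$ and $k$ with $t_{jk}>0$, define

$$
c_{jk}=\sum_{a,b=1}^n\frac1{2\pi\mathrm i}\oint\mu_a(1/y)^j\,e^{t_{jk}\lambda_b(y)}\frac{dy}{y^{k+1}},\tag{6}
$$

where the contour is a large circle. Set $c_{jk}=0$ for all other pairs. By (5), there is a constant $C$ such that $c_{jk}=0$ for $k<-Cj$. We can thus define a formal series and a derivation by

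$$
\Phi=\sum_{j,k}c_{jk}X^jY^k\in\mathbb C[Y,Y^{-1}][[X]],\qquad D(X^jY^k)=t_{jk}X^jY^k .
$$

**Lemma 6.** *If $J$ is differentially algebraic, then $F(\Phi,D\Phi,\dots,D^N\Phi)=0$ for some nonzero complex polynomial $F$.*

*Proof.* Let $f=\alpha J-n^2/2$ and $\partial=-d/d\alpha$. There is a nonzero $F$ with $F(f,\partial f,\dots,\partial^Nf)=0$ for large real $\alpha$, and hence for $\operatorname{Re}\alpha>\beta$.

Put $x=1/(2\alpha)$. Repeated integration by parts in (3), with the remainders bounded by (4), gives the asymptotic expansion

$$
f\sim\sum_{i\ge1}x^i\sum_{j=0}^i\binom ij\sum_{\gamma\ge\gamma'}\frac{\epsilon_{\gamma-\gamma'}}2\,P_{j\gamma}\,\kappa_{\gamma'}^{(i-j)}(\gamma-\gamma')\,e^{-\alpha(\gamma-\gamma')}\tag{7}
$$

as $|\alpha|\to\infty$, uniformly for $\operatorname{Re}\alpha\ge\beta+1$. The coefficient of each $x^i$ is a finite exponential sum, bounded in this half-plane.

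Expansions of this type can be multiplied. By Cauchy's estimates, they can be differentiated term by term in a smaller half-plane. They are also unique, because a nonzero finite exponential sum has positive mean square on a vertical line and so cannot tend to zero along it. Consequently the formal series in (7) satisfies the same equation as $f$.

Give the monomial $x^ie^{-\alpha t}$, $t\in V$, the weight $i-\ell(t)$. A nonzero term of (7) has weight

$$
(i-j)+\big(j-\ell(\gamma)\big)+\ell(\gamma')\ge0 .
$$

On series whose terms have nonnegative weight, extracting the part of weight zero is a ring homomorphism. Moreover,

$$
\partial(x^ie^{-\alpha t})=t\,x^ie^{-\alpha t}+2i\,x^{i+1}e^{-\alpha t},
$$

and the second term has larger weight than the first.

The terms of weight zero in (7) are those with $i=j=\ell(\gamma)$ and $\ell(\gamma')=0$. For these $\gamma\ne\gamma'$, and (5) shows that their sum is $\Phi$ with $X=xe^{-\alpha\sigma}$ and $Y=e^\alpha$. The homomorphism therefore maps the expansion of $\partial^if$ to $D^i\Phi$, which proves the claim. ∎

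### 3.2. Characterization

**Theorem 7 (Existence).** *For any real matrices $A_0,\dots,A_m$ and any delays, the following are equivalent.*

*(a) The effective delays are commensurate.*

*(b) The entries of $U(t)$ have shooting formulas for every $W\in\mathbb R^{n\times n}$ and every $t$.*

*(c) $J$ has a shooting formula.*

*(d) $J$ is differentially algebraic.*

*Proof.* Lemma 5 gives (a)⇒(b), the implication (b)⇒(c) is immediate, and Lemma 3 gives (c)⇒(d). Suppose that (d) holds and (a) fails. We use the notation of Section 3.1 and the polynomial $F$ of Lemma 6.

Let $p/q$ run through the positive continued-fraction convergents of $\sigma$ that lie below $\sigma$. Then $p,q$ are coprime, $p\to\infty$, and $\delta:=q\sigma-p\in(0,1/q)$. Define $\rho>0$, $T_{jk}$ and $\tilde c_{jk}$ by

$$
\nu\eta_*\rho^\nu\delta=p,\qquad T_{jk}=t_{jk}/\delta,\qquad\tilde c_{jk}=c_{jk}\,\mu_*^{-j}\rho^ke^{-pT_{jk}/\nu}.\tag{8}
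$$

Lemma 10 in the appendix shows that $\tilde c_{jk}$ is exponentially small off the ray through $(q,p)$. It describes the values on that ray in terms of numbers $g_1,\dots,g_d$ with $|g_i|=e^{o(p)}$. After passing to a subsequence and relabelling, we may assume that $|g_1|$ is the largest modulus and that $g_i/g_1\to\omega_i$. In particular $\omega_1=1$. Choose $g$ with $g^q=g_1$, and put

$$
\Psi=\sqrt{2\pi\nu p}\,\sum_{j,k}g^{-j}\tilde c_{jk}X^jY^k,\qquad
\varphi(Z)=\sum_{l\ge1}\frac{\omega_1^l+\dots+\omega_d^l}{\sqrt l}\,Z^l .\tag{9}
$$

Since $T_{jk}$ is linear in $(j,k)$, the series $\Psi$ arises from $\Phi$ by multiplying $X$, $Y$ and the whole series by nonzero constants. These operations commute with $D$. With $\tilde D=D/\delta$, we thus have

$$
F_p(\Psi,\tilde D\Psi,\dots,\tilde D^N\Psi)=0,
$$

where $F_p$ is obtained from $F$ by rescaling its variables. Normalize $F_p$ so that its largest coefficient has modulus one. Along a further subsequence, $F_p$ converges to a polynomial $F_\infty\neq0$.

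Fix an integer $L\ge1$ and compute modulo $X^{Lq+1}$. Let $\|\cdot\|_1$ be the sum of the moduli of the remaining coefficients, which is a submultiplicative norm. Only $O(p^2)$ coefficients of $\Psi$ remain, and $|g|^{-j}=e^{o(p)}$ uniformly for $j\le Lq$. Also $T_{lq,lp}=l$. With $\vartheta=Z\,d/dZ$, Lemma 10 therefore gives

$$
\big\|\tilde D^i\Psi-(\vartheta^i\varphi)(X^qY^p)\big\|_1\to0,\qquad0\le i\le N .
$$

The norms of the series $(\vartheta^i\varphi)(X^qY^p)$ do not depend on $p$. It follows that the norm of $F_\infty(\varphi,\dots,\vartheta^N\varphi)$, evaluated at $Z=X^qY^p$, tends to zero. This norm does not depend on $p$ either, so it is zero. Since $L$ is arbitrary,

$$
F_\infty(\varphi,\vartheta\varphi,\dots,\vartheta^N\varphi)=0 .
$$

This contradicts Lemma 11 in the appendix. ∎

For the $\mathcal H_2$-norm of (1) itself, we obtain the following consequence.

**Corollary 8.** *Suppose that $\tau_1,\dots,\tau_m$ are not commensurate and that $C_0B_0\ne0$. The squared $\mathcal H_2$-norm of (1) is not differentially algebraic in $\alpha$, and so has no shooting formula,*

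*(i) whenever $n=1$ and $A_1,\dots,A_m\ne0$;*

*(ii) for any $n$ and Lebesgue-almost every $(A_0,\dots,A_m)$.*

*Proof.* In case (i), the effective delays are the $\tau_k$ and the squared norm is $(C_0B_0)^2J$. Theorem 7 applies.

For (ii), let $E=B_0C_0$. For each $N$, form the Wronskian with respect to $\alpha$ of all monomials of degree at most $N$ in $J_E,\dots,J_E^{(N)}$. It is real analytic in $(A_0,\dots,A_m,\alpha)$ on the convex set $\alpha>2\sum\|A_k\|$. For fixed matrices, it vanishes identically in $\alpha$ exactly when $J_E$ satisfies an algebraic differential equation of order and degree at most $N$.

By (i), this does not happen when all $A_k=I$. The zero set of the Wronskian therefore has measure zero. Fubini's theorem and a union over $N$ finish the proof. ∎

Differentially algebraic functions are also closed under composition and inversion. The corollary thus excludes every finite expression built from elementary functions, elliptic integrals, Bessel functions of fixed order and the Lambert function.

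## 4. Minimal size

We now turn to delays $\tau_k=kh$, where Theorem 4 provides a shooting formula. The proof below starts from a residue formula in the spirit of [15], and then studies how its exponents are permuted under analytic continuation in $\alpha$. We use two published facts.

* If $\xi_1,\dots,\xi_e\in\mathbb F$ are linearly independent over $\mathbb Q$ modulo constants, then their exponentials are algebraically independent over $\mathbb F$. This is a special case of Ax's theorem [3].
* Every abelian quotient of a $2$-group of permutations of $N$ points has order at most $2^{N/2}$ [11].

**Theorem 9 (Minimal size).** *Let $\tau_k=kh$, and let $(A_0,\dots,A_m)$ lie outside a certain proper algebraic subset. If $J_E\not\equiv0$, then every shooting formula for $J_E$ has size at least $2mn^2$. In particular, if the transfer function of (1) is nonzero, the minimal size for its squared $\mathcal H_2$-norm is exactly $2mn^2$.*

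*Proof.* The upper bound is Theorem 4. For the lower bound, rescale time so that $h=1$. Then $A(z)$ is a matrix polynomial. Put

$$
R=mn^2,\qquad\mathcal S(z)=A(1/z)\otimes I+I\otimes A(z),\qquad H(z,\alpha)=z^R\det\big(2\alpha I-\mathcal S(z)\big).\tag{10}
$$

The determinant is invariant under $z\mapsto1/z$. The coefficients of $z^0$ and $z^{2R}$ in $H$ are $\pm(\det A_m)^n$. We exclude the algebraic subset given by Lemma 12 in the appendix, so that $A_m$ is nonsingular and $H$ is irreducible. Then $\chi$ is irreducible too, since a factorization of $\chi$ would give one of $H$ in $\mathbb C(z)[\alpha]$.

*Step 1: a residue formula.* The sum of $\kappa_\gamma(r)\kappa_{\gamma'}(r+k)$ over $\gamma-\gamma'=k$ is the constant Laurent coefficient of

$$
z^k\operatorname{tr}\big[(E\otimes E)\,e^{r\mathcal S(z)}\,(I\otimes e^{kA(z)})\big].
$$

Insert this in (3), integrate over $r$, and sum over $k$. For large $\alpha$ we get

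$$
J_E=\frac1{2\pi\mathrm i}\oint_{|z|=1}\operatorname{tr}\Big[(E\otimes E)\big(2\alpha I-\mathcal S(z)\big)^{-1}\big(I\otimes(I+Q)(I-Q)^{-1}\big)\Big]\frac{dz}z,
$$

where $Q=ze^{A(z)-\alpha I}$. We have $\|Q\|<1$ on the closed unit disc, and $(2\alpha I-\mathcal S(z))^{-1}=O(z^m)$ at $0$. The only possible poles are thus the roots $z_1,\dots,z_R\in\mathbb F$ of $H$ inside the disc. They are nonzero, tend to zero as $\alpha\to\infty$, and are simple for large $\alpha$. The other roots of $H$ are their reciprocals.

In this proof, let $\lambda_b(z)$ be the eigenvalues of $A(z)$, and let $\pi_b(z)$ be the trace of $E$ times the corresponding spectral projector. The eigenvalues are simple for all but finitely many $z$. The $\pi_b$ are the branches of a rational function on the irreducible curve $\chi=0$. This function is nonzero because $J_E\not\equiv0$, so it has finitely many zeros.

Near $z_i$, the trace in the integrand equals

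$$
\sum_{a,b}\frac{\pi_a(1/z)\,\pi_b(z)}{2\alpha-\lambda_a(1/z)-\lambda_b(z)}\cdot\frac{1+ze^{\lambda_b(z)-\alpha}}{1-ze^{\lambda_b(z)-\alpha}} .
$$

Since $z_i$ is a simple root of $H$, exactly one pair $(a,b)$ contributes a pole, and this pole is simple. Setting $s_i=\lambda_b(z_i)-\alpha$ for that pair, we obtain

$$
J_E=\sum_{i=1}^Rw_i\,\frac{1+z_ie^{s_i}}{1-z_ie^{s_i}},\qquad w_i,s_i\in\mathbb F\setminus\{0\}.\tag{11}
$$

*Step 2: the signs of the $s_i$ can be changed independently.* The function $s_i$ is the only common root $s$ of $\chi(\alpha+s,z_i)$ and $\chi(\alpha-s,1/z_i)$. Hence an automorphism of $\mathbb F$ over $\mathbb C(\alpha)$ that maps $z_i$ to $z_j^{\pm1}$ maps $s_i$ to $\pm s_j$. In particular, $\mathbb L=\mathbb C(\alpha,s_1,\dots,s_R)$ is a Galois extension of $\mathbb C(\alpha)$.

By Lemma 12(ii), continuation around $\alpha_*$ exchanges one pair of reciprocal roots of $H$ and fixes the other roots. The Galois group of $H$ is transitive and preserves reciprocal pairs, so it contains such an exchange for every pair. Thus, for each $i$, some automorphism changes the sign of $s_i$ and fixes the other $s_j$.

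It follows that the Galois group of $\mathbb L$ contains $(\mathbb Z/2)^R$. Applying these automorphisms to a linear relation also shows that $1,s_1,\dots,s_R$ are linearly independent over $\mathbb C$.

*Step 3: every shooting formula contains the $s_i$.* Suppose $J_E$ has a shooting formula with an $N\times N$ matrix $M$. Let $\Xi\subset\mathbb F$ be the $\mathbb Q$-span of the constants and the eigenvalues of $M$. Choose $\xi_1,\dots,\xi_e\in\mathbb F$, independent over $\mathbb Q$ modulo constants, such that, up to additive constants:

* every eigenvalue of $M$ is an integer combination of $\xi_1,\dots,\xi_{e'}$, which lie in $\Xi$;
* every $s_i$ is an integer combination of $\xi_1,\dots,\xi_e$, with coefficient vector $v_i\in\mathbb Z^e$.

The functions $y_k=\exp\xi_k$ are algebraically independent over $\mathbb F$. Hence (11) is an identity between rational functions of $y_1,\dots,y_e$. Its $i$th term has poles along a hypersurface $y^{v_i}=\text{const}$ of the torus $(\mathbb F^*)^e$. By Step 2 the $v_i$ are linearly independent, so these hypersurfaces have no common component and the poles do not cancel.

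By Lemma 3, $J_E$ depends only on $y_1,\dots,y_{e'}$. Each component of its polar set is therefore invariant under scaling of the remaining variables. So the last $e-e'$ entries of each $v_i$ vanish, and $s_i\in\Xi$.

*Step 4: counting.* By Step 3, $\mathbb L$ is contained in the splitting field of the characteristic polynomial of $M$. The Galois group of that field is a permutation group on at most $N$ points, and it maps onto the Galois group of $\mathbb L$. A Sylow $2$-subgroup of the preimage of $(\mathbb Z/2)^R$ maps onto $(\mathbb Z/2)^R$. By [11], $2^R\le2^{N/2}$, that is, $N\ge2mn^2$. ∎

## 5. Examples

### 5.1. A scalar example

The proof of Theorem 7 is easiest to follow for

$$
\dot x(t)=-\alpha x(t)+x(t-1)+x(t-\sqrt2).
$$

Take $\ell(1)=0$ and $\ell(\sqrt2)=1$. Then $\sigma=\sqrt2$, $\mu_1(y)=1$ and $\lambda_1(y)=y$. For $0\le k<j\sqrt2$, formulas (6) and (8) become

$$
c_{jk}=\frac{(j\sqrt2-k)^k}{k!},\qquad\tilde c_{jk}=e^{-pT_{jk}}\frac{(pT_{jk})^k}{k!}.
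$$

Thus $\tilde c_{jk}$ is the probability that a Poisson variable with mean $pT_{jk}$ equals $k$. On the ray $(j,k)=(lq,lp)$ the mean is exactly $k$, and Stirling's formula gives $\tilde c_{jk}\sim(2\pi lp)^{-1/2}$. Off the ray, the mean differs from $k$ by at least $p$, and the probability is exponentially small for $j=O(q)$. The limit series in (9) is $\sum Z^l/\sqrt l$.

### 5.2. An example with two states

Let $\tau_1/\tau_2$ be irrational, and consider

$$
A(z)=\begin{bmatrix}az^{\tau_1}&z^{\tau_1}\\z^{\tau_2}&0\end{bmatrix},\qquad\chi=\lambda^2-a\lambda z^{\tau_1}-z^{\tau_1+\tau_2}.
$$

For $a=0$, the only effective delay is the round-trip time $\tau_1+\tau_2$. Every delay Lyapunov matrix then has a shooting formula, although the two delays are incommensurate. For every $a\ne0$, the function $J$ satisfies no algebraic differential equation.

## 6. Concluding remarks and outlook

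We have characterized the systems whose delay Lyapunov matrices can all be written with a matrix exponential and finite linear algebra. For commensurate delays and generic matrices, the known dimension $2mn^2$ is minimal.

The number $n^2$ of unknowns in $L_c(X)=-W$ has a counterpart here as well. If algebraic functions of $\alpha$ are allowed throughout Definition 1, then (11) is a formula of size $mn^2$. Under the assumptions of Theorem 9, Steps 2 and 3 show that no smaller one exists.

Our results concern exact formulas and give no lower bound on the cost of approximation. They also leave open formulas that use initial-value problems with time-varying coefficients, whose solutions need not be differentially algebraic in a parameter. Finally, Theorem 7 treats all cost matrices together. For a particular matrix system with incommensurate effective delays, one prescribed $W$ may still admit a formula, for instance when it sees only a commensurate subsystem. We have not classified these cases.

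## Appendix A. Technical lemmas

The first two lemmas complete the proof of Theorem 7, and the third completes that of Theorem 9.

**Lemma 10.** *With the notation of (8), the following hold as $p\to\infty$.*

*(i) For each $L\ge1$ there is $\varepsilon>0$ such that, for large $p$,*

$$
|\tilde c_{jk}|\le n^2e^{-\varepsilon p(1+T_{jk})}\qquad\text{if }1\le j\le Lq,\ \ t_{jk}>0,\ \ pj\ne qk .
$$

*(ii) There are a fixed $d\ge1$ and numbers $g_1,\dots,g_d$, depending on $p$, with $|g_i|=e^{o(p)}$, such that for each fixed $l\ge1$ and some $\varepsilon>0$,*

$$
\sqrt{2\pi\nu lp}\;\tilde c_{lq,lp}=\sum_{i=1}^dg_i^l\,(1+o(1))+O(e^{-\varepsilon p}).
$$

*Proof.* Write $T=T_{jk}$. The substitution $y=\rho\zeta$ in (6) gives

$$
\tilde c_{jk}=\sum_{a,b}\frac1{2\pi\mathrm i}\oint\left(\frac{\mu_a(1/(\rho\zeta))}{\mu_*}\right)^{j}\exp\left(\frac{pT}\nu\Big(\frac{\lambda_b(\rho\zeta)}{\eta_*\rho^\nu}-1\Big)\right)\frac{d\zeta}{\zeta^{k+1}} .\tag{12}
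$$

Since $\rho\to\infty$, we have, uniformly for $e^{-1}\le|\zeta|\le e$,

$$
\frac{\mu_a(1/(\rho\zeta))}{\mu_*}\to\frac{\mu_a(0)}{\mu_*},\qquad\frac{\lambda_b(\rho\zeta)}{\eta_*\rho^\nu}\to\frac{\eta_b}{\eta_*}\zeta^\nu .
$$

(i) Put $u=k/p$. Then $u<Lq\sigma/p\le2L$. Since $p\delta<p/q<\sigma$,

$$
|T-u|=\frac{\sigma\,|pj-qk|}{p\delta}\ge1 .
$$

Estimate (12) on the circle $|\zeta|=e^s$, where $|s|\le1$. As $j=O(p)$, we obtain, uniformly in $j$ and $k$,

$$
|\tilde c_{jk}|\le n^2\exp\big(p\,[\Theta+o(1)(1+T)]\big),\qquad\Theta=s(T-u)+T\,\frac{e^{\nu s}-1-\nu s}\nu .
$$

Choose $s_0\in(0,1]$ so small that $(2L+1)(e^{\nu s}-1-\nu s)/\nu\le s_0/2$ for $s=\pm s_0$.

If $T\le2L+1$, take $s=\pm s_0$ with the sign of $u-T$. Then $\Theta\le-s_0/2$.

If $T>2L+1$, take $s=-s_0$. For fixed $u$, the quantity $\Theta$ is affine in $T$ with slope $-(1-e^{-\nu s_0})/\nu<0$. Its value at $T=2L+1\ge u+1$ is at most $-s_0/2$.

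In both cases $\Theta\le-2\varepsilon(1+T)$, where $\varepsilon>0$ depends only on $L$ and $\nu$. This proves (i).

(ii) For $(j,k)=(lq,lp)$ we have $T=l$. With $\zeta=e^{\mathrm i\phi}$, each term of (12) has the form $\frac1{2\pi}\int_0^{2\pi}G(\phi)^l\,d\phi$, where $G$ is periodic and independent of $l$. If $|\mu_a(0)|<\mu_*$ or $|\eta_b|<\eta_*$, then $G$ is exponentially small in $p$ on the real axis.

For the remaining pairs $(a,b)$, of which there is at least one, $G$ is a constant of modulus one times $e^{p\psi_p(\phi)}$. Here $\psi_p$ is holomorphic and converges uniformly on $|\operatorname{Im}\phi|\le1$ to

$$
\psi(\phi)=\frac1\nu\Big(\frac{\eta_b}{\eta_*}e^{\mathrm i\nu\phi}-1\Big)-\mathrm i\phi .
$$

On the real axis $\operatorname{Re}\psi\le0$, with equality at exactly $\nu$ points modulo $2\pi$. At these points $\psi'=0$ and $\psi''=-\nu$. By Rouché's theorem, each of them is the limit of critical points $\phi_*$ of $\psi_p$, and $|G(\phi_*)|=e^{o(p)}$.

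Around each such point, move a short interval of fixed length to the horizontal line through $\phi_*$. On the connecting segments and on the rest of the contour, $G$ is exponentially small. On the moved interval,

$$
\operatorname{Re}\big(\psi_p(\phi_*+v)-\psi_p(\phi_*)\big)\le-\nu v^2/4 .
$$

After rescaling $v$ by $\sqrt p$, dominated convergence shows that this interval contributes $G(\phi_*)^l(2\pi\nu lp)^{-1/2}(1+o(1))$. We let $g_1,\dots,g_d$ list the values $G(\phi_*)$ over all these pairs and critical points. ∎

**Lemma 11.** *Let $\omega_1=1$ and $\omega_2,\dots,\omega_d\in\mathbb C$. The series $\varphi=\sum\varphi_lZ^l$ in (9) satisfies no equation $F(\varphi,\vartheta\varphi,\dots,\vartheta^N\varphi)=0$ with a nonzero complex polynomial $F$.*

*Proof.* Suppose it does, and take $F$ of least total degree. We first show, following Hurwitz [6], that the $\varphi_l$ lie in a finitely generated field.

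Let $F_0,\dots,F_N\in\mathbb C[[Z]]$ be the partial derivatives of $F$, evaluated at $(\varphi,\dots,\vartheta^N\varphi)$. By minimality they are not all zero. Let $v$ be the least of their orders in $Z$. The polynomial $P(l)=\sum_il^i[Z^v]F_i$ is then nonzero. For $l>v$, let $\varphi_{<l}$ be the part of $\varphi$ of degree less than $l$. Taylor's formula, whose quadratic remainder is $O(Z^{2l})$, gives

$$
[Z^{l+v}]\,F(\varphi_{<l},\dots,\vartheta^N\varphi_{<l})=-P(l)\,\varphi_l .
$$

For large $l$, the coefficient $\varphi_l$ therefore lies in the field generated by the earlier ones and by the coefficients of $F$ and $P$. Hence all $\varphi_l$ and $\omega_i$ lie in a finitely generated extension $\mathbb K$ of $\mathbb Q$.

The algebraic numbers in $\mathbb K$ form a number field, which has finitely many quadratic subfields. So $\sqrt l\in\mathbb K$ for only $O(\sqrt L)$ integers $l\le L$. On the other hand, $\sqrt l\in\mathbb K$ whenever $\sum_i\omega_i^l\ne0$. The Vandermonde determinant of the distinct nonzero $\omega_i$ shows that this happens at least once among any $d$ consecutive positive integers. This is a contradiction. ∎

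**Lemma 12.** *For $(A_0,\dots,A_m)$ outside a proper algebraic subset, $A_m$ is nonsingular and the polynomial $H$ in (10) has the following properties.*

*(i) $H$ is irreducible in $\mathbb C[z,\alpha]$.*

*(ii) For some $\alpha_*\in\mathbb C$, the point $z=1$ is a double root of $H(\cdot,\alpha_*)$, all other roots are simple, and $\partial_\alpha H(1,\alpha_*)\ne0$.*

*Proof.* We may work with complex matrices, since the real ones are Zariski dense. Assume $\det A_m\ne0$.

(i) The total degree of $H$ is $2R$. Among polynomials of a given degree, the reducible ones form a Zariski closed set, so one example suffices.

Let the only nonzero entries of $A(z)$ be polynomials of degree $m$ in the positions $(1,2),(2,3),\dots,(n,1)$. Choose them so that their product $f$ has simple nonzero roots and no root in common with $f(1/z)$. The eigenvalues of $\mathcal S(z)$ are the $n^2$ branches of $f(1/z)^{1/n}+f(z)^{1/n}$. They are distinct, because $f(z)/f(1/z)$ is not constant. Loops around the roots of $f(z)$ and $f(1/z)$ permute them transitively.

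Thus $H$ is irreducible in $\mathbb C(z)[\alpha]$. Its leading coefficient in $\alpha$ is a constant times $z^R$, and $z$ does not divide $H$. Hence it is irreducible in $\mathbb C[z,\alpha]$.

(ii) If $\alpha_*$ is an eigenvalue of $A(1)$, then $H(1,\alpha_*)=0$. By the symmetry $z\mapsto1/z$, this root is at least double. So if (ii) holds for some matrices with such an $\alpha_*$, it holds for all nearby matrices, by continuity of eigenvalues and roots. The set where (ii) holds is constructible, and a constructible set with interior points contains a nonempty Zariski open set. Again one example suffices.

Take $\alpha_*=0$ and $A(z)=\operatorname{diag}(f_1,\dots,f_n)$, where the $f_a$ have degree $m$ and are generic subject to $f_1(1)=0$. Then

$$
z^{-R}H(z,0)=\pm\prod_{a,b}\big(f_a(1/z)+f_b(z)\big).
$$

The factor with $a=b=1$ is a generic polynomial of degree $m$ in $z+1/z$ that vanishes at $z=1$. It has a double root at $1$ and otherwise simple roots. Every other factor has a free constant term, so its roots are simple and different from $\pm1$.

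For fixed $z\ne0,\pm1$, the values of two different factors are linearly independent linear forms in the coefficients of the $f_a$. A common root at that $z$ thus imposes two conditions. As $z$ varies over a curve, common roots occur only in codimension at least one, and we may avoid them. Finally, $\partial_\alpha H(1,0)$ equals $\pm2$ times the product of the factors with $(a,b)\ne(1,1)$ at $z=1$, which is nonzero. ∎
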